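# Insertion and Approximation by Functions with Prox-Regular Graphs in $L^p$ Spaces

Claude

*Autonomous unpublished manuscript*

We ask how large the class of functions with prox-regular graph is outside Hilbert space. Let $X$ be a real $L^p$ space with its usual norm, $1<p<\infty$. We prove that between a supremum of functions $\alpha-\|\cdot-a\|^p$ and a larger infimum of functions $\beta+\|\cdot-b\|^p$ one can insert a function which is touched at every point, from both sides, by functions of the same shape. The shape is rescaled by a factor depending only on $p$. It follows that every $1$-Lipschitz function is within $\varepsilon$ of a function whose graph is uniformly $c_p\varepsilon$-prox-regular in $X\oplus_p\mathbb R$. For $p\ge2$, the approximating function and its negative also satisfy the $J$-primal lower regularity inequality of Bernard, Thibault and Zlateva, on the whole space and for all large values of the parameter. An extension theorem for jets is obtained as well.

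*Keywords:* Prox-regular set, $J$-primal lower regular function, Ilmanen's lemma, Lasry–Lions regularization, $L^p$ space

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 46B20, 41A30

Sets of positive reach were introduced by Federer [8], and Poliquin, Rockafellar and Thibault [15] identified their Hilbert space counterparts with the uniformly prox-regular sets. In a Hilbert space such sets are abundant. The graph of any function with Lipschitz derivative is uniformly prox-regular, and by the theorem of Lasry and Lions [12] these functions approximate every Lipschitz function uniformly. Ilmanen's lemma [9], proved in Hilbert space by P. Bernard [5], inserts such a function between a semiconvex function and a larger semiconcave one. Wells [16] characterized their jets on arbitrary sets.

F. Bernard, Thibault and Zlateva [3] carried prox-regularity over to Banach spaces whose norm is uniformly convex and uniformly smooth of power type, with $L^p$ as a leading example. Their main tool is the class of *$J$-primal lower regular* ($J$-plr) functions. They proved that the local Moreau envelopes of these functions are continuously differentiable, and in [4] that their epigraphs are prox-regular. These results describe the members of the class without telling how many there are. The following question does not seem to have been considered.

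*Can every Lipschitz function on $L^p$ be uniformly approximated by functions with uniformly prox-regular graphs, or by $J$-plr functions?*

The closest results that we know concern smoothness. In superreflexive spaces, Cepedello Boiso [6] obtained approximations whose derivatives are Hölder continuous on bounded sets. Insertion and extension theorems for $C^{1,\alpha}$ functions are due to Kryštof [11] and to Azagra and Mudarra [2], and global $C^{1,\alpha}$ approximation is found in [10, 13]. Smoothness does not settle our question. For $p>2$, the polynomial $x_1-x_2^2$ is not $J$-plr on $\ell_p^2$, and the Lasry–Lions procedure with kernel $\|\cdot\|^p$ need not even give a differentiable function (Example 2.4). The sphere of $L^p$ is flat in certain directions which depend on the normal, and a prox-regular graph has to be flat in the same directions.

Our main result, Theorem 4.2, is a version of Ilmanen's lemma in $L^p$, $1<p<\infty$, in which the inserted function respects this geometry. Its constant is independent of the measure space, and in particular of the dimension. It gives a positive answer for graphs in $L^p\oplus_p\mathbb R$ for all these $p$, and for $J$-plr functions when $p\ge2$. Only the case $p=2$ is covered by the classical theorems above. We do not settle the $J$-plr version for $p<2$, nor the case of Sobolev spaces.

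Section 1 fixes the notation. Section 2 introduces the functions to be inserted and relates them to [3]. Section 3 contains the main construction, a solution of the one-dimensional problem which depends concavely on the data. In Section 4 we integrate it over the measure space and apply a minimax argument. Section 5 treats approximation and extension.

## 1. Notation and preliminaries

Throughout, $1<p<\infty$, $p'=p/(p-1)$, and $X=L^p(\Omega,\mu)$ is the real Lebesgue space over an arbitrary measure space. This includes $\mathbb R$, $\ell_p^n$ and $\ell_p$. The letter $C$ denotes positive constants depending only on $p$. For $q>1$, $X\oplus_q\mathbb R$ is the product with norm $(\|x\|^q+|\zeta|^q)^{1/q}$.

Put $j(s)=|s|^{p-1}\operatorname{sgn}s$. The derivative of $\|\cdot\|^p$ at $v$ is $p\,j(v)\in L^{p'}$. The normalized duality mapping is $J=\nabla\frac12\|\cdot\|^2$, and $J^*=J^{-1}$. For $t>0$ let
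$$L_t(h):=t^{1-p}\|h\|^p,\qquad E_tf(x):=\inf_{y\in X}\{f(y)+L_t(x-y)\}.$$
By convexity,
$$L_{s+t}(h+k)\le L_s(h)+L_t(k),\quad\text{with equality if }h/s=k/t. \tag{1}$$

For vectors or real numbers $v,w$ we write
$$\Delta(v,w):=\tfrac12\|v\|^p+\tfrac12\|w\|^p-\big\|\tfrac12(v+w)\big\|^p\ge0.$$
Bounds on $\|v\|$ and $\Delta(v,w)$ give a bound on $\|w\|$. The uniform convexity of $X$ therefore yields:

**(UC)** If $\Delta(v,w)\to0$ while $v$ stays bounded, then $\|v-w\|\to0$.

For real $y,s$ we also have
$$|s|^p-|y|^p-p\,j(y)(s-y)\le C_0\,\Delta(y,s), \tag{2}$$
$$\Delta(y,s)\ge2^{-p}|y-s|^p\qquad\text{if }p\ge2, \tag{3}$$
where $C_0=C_0(p)$. Inequality (3) is Clarkson's. In (2), both sides are continuous, $p$-homogeneous, positive off the diagonal, and comparable to $(y-s)^2$ near $\pm(1,1)$, so the inequality follows by compactness.

A vector $n$ is a *proximal normal* to a closed set $Z$ at $z\in Z$ if $z$ is a nearest point of $Z$ to $z+sn$ for some $s>0$. By [3, Theorem 5.2], $Z$ is *uniformly $r$-prox-regular* exactly when one can take $s=r$ for all unit proximal normals at all points. By the same theorem, this is equivalent to the continuous differentiability of the distance function $d_Z$ on $\{0<d_Z<r\}$.

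A lower semicontinuous function $u$ is *$J$-plr* at $\bar x$ if there are a neighbourhood of $\bar x$ and constants $\kappa_0,\varrho>0$ such that
$$u(y)\ge u(x)+\langle J[J^*(x^*)-\kappa(y-x)],\,y-x\rangle \tag{4}$$
for all $x,y$ in that neighbourhood, all $\kappa\ge\kappa_0$, and all proximal subgradients $x^*$ of $u$ at $x$ with $\|x^*\|\le\varrho\kappa$. The threshold $\kappa_0$, customary since Poliquin [14], is not written in [3, Definition 2.3]. Without it even $-x^2$ on $\mathbb R$ would be excluded, and the envelope theorem [3, Theorem 3.5] uses only large $\kappa$.

## 2. Regular functions and prox-regular graphs

**Definition 2.1.** Let $t>0$. A function $u:X\to\mathbb R$ is *$t$-regular* if for every $x\in X$ there is $v\in X$ such that
$$L_t(tv)-L_t(tv-h)\le u(x+h)-u(x)\le L_t(tv+h)-L_t(tv)\qquad\text{for all }h\in X. \tag{5}$$

Such a function is Fréchet differentiable, with $\nabla u(x)=p\,j(v)$. For any differentiable $u$ we call $j^{-1}(\nabla u(x)/p)$ its *velocity* at $x$. Clearly $u$ is $t$-regular if and only if $-u$ is.

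**Proposition 2.2.** *Let $q>1$, $k>0$, and let $u$ be Fréchet differentiable on $X$. Suppose that for every $x$ there are $a,b\in X$ with*
$$k(\|x-a\|^q-\|y-a\|^q)\le u(y)-u(x)\le k(\|y-b\|^q-\|x-b\|^q)\qquad\text{for all }y.$$
*Then the graph and the epigraph of $u$ are uniformly $r$-prox-regular in $X\oplus_q\mathbb R$, where $qkr^{q-1}=1$. In particular, those of a $t$-regular function are uniformly $t/3$-prox-regular in $X\oplus_p\mathbb R$.*

**Proof.** Put $z=(x,u(x))$, $z^-=(a,u(x)-r)$ and $z^+=(b,u(x)+r)$. For $\zeta\ge u(y)$, convexity gives
$$\|y-a\|^q+|\zeta-u(x)+r|^q\ge\|y-a\|^q+r^q+qr^{q-1}(\zeta-u(x))\ge\|x-a\|^q+r^q.$$
Thus $z$ is a nearest point of the epigraph to $z^-$. Likewise it is a nearest point of the hypograph to $z^+$. Both distances are at least $r$.

The duality mapping sends proximal normals to Fréchet normals [3, Section 1], which at $z$ are multiples of $(\nabla u(x),-1)$. Hence the proximal normals to the graph at $z$ are the nonnegative multiples of $z^--z$ and $z^+-z$, and only the former occur for the epigraph. Since $z$ remains a nearest point along the segments $[z,z^\pm]$, the first assertion follows. For a $t$-regular function we get $r=tp^{-1/(p-1)}\ge t/3$. □

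**Proposition 2.3.** *Let $p\ge2$ and let $u$ be $t$-regular, with velocity bounded in norm by $V>0$. Put $\kappa_0=6p^2(2V)^{p-2}/t$. Then (4) holds with $x^*=\nabla u(x)$ for all $x,y\in X$ and all $\kappa\ge\kappa_0$. Moreover, the graph and the epigraph of $u$ are uniformly $1/\kappa_0$-prox-regular in $X\oplus_2\mathbb R$.*

**Proof.** Let $v$ be the velocity at $x$, and put
$$w=\kappa^{-1}J^*(\nabla u(x))=\kappa^{-1}p\|v\|^{p-2}v,\qquad s=\|w-h\|-\|w\|.$$
The vector $w$ lies on the segment $[0,tv]$. Hence $s\ge-t\|v\|$ and $\|tv-h\|\le t\|v\|+s$. We claim that
$$u(x+h)-u(x)\ge-\kappa\|w\|s-\tfrac\kappa2s^2=\tfrac\kappa2\big(\|w\|^2-\|w-h\|^2\big). \tag{6}$$
If $s\le tV$, then (5) and Taylor's formula give
$$u(x)-u(x+h)\le p\|v\|^{p-1}s+\frac{p(p-1)(2V)^{p-2}}{2t}\,s^2,$$
which implies (6). If $s>tV$, then $\|h\|\le s+2\|w\|\le3s$. As $u$ is $pV^{p-1}$-Lipschitz, $u(x)-u(x+h)\le3pV^{p-1}s\le\frac\kappa2s^2$, and (6) holds again.

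By convexity of $\frac12\|\cdot\|^2$, the right side of (6) is at least $\langle J(\kappa w-\kappa h),h\rangle$. This proves (4). For the last assertion, apply (6) to $u$ and $-u$ and use Proposition 2.2 with $q=2$. □

**Example 2.4.** Let $p>2$ and $X=\ell_p^2$.

(a) Suppose that $u(x)=x_1-x_2^2$ were $J$-plr at $0$. The points having a proximal subgradient are dense, so by continuity (4) would hold near $0$ with $x=0$, $x^*=e_1$ and some $\kappa$. For $y=(0,s)$ this gives $-s^2\ge-\kappa^{p-1}|s|^p$, which is false for small $s\ne0$.

(b) Let $a=(1,1)$, $f=\max\{-\|\cdot-a\|^p,-\|\cdot+a\|^p\}$ and $0<\sigma<1$. The infimum defining $E_\sigma f(0)$ is attained. If the even function $E_\sigma f$ were differentiable at $0$, its derivative would vanish, so the minimizer would be $y=0$. This is impossible, because $f(s,-s)=f(0)-p(p-1)s^2+o(s^2)$ while $L_\sigma(s,-s)=o(s^2)$.

We end the section with two tools for producing regular functions.

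**Lemma 2.5.** *A $C^1$ function $\psi:\mathbb R\to\mathbb R$ whose velocity $v$ is $1/t$-Lipschitz is $t$-regular.*

**Proof.** For $\tau\in[0,1]$, the number $j(v(x+\tau h))h$ lies between $j(v(x)-\tau h/t)h$ and $j(v(x)+\tau h/t)h$. Multiplying by $p$ and integrating in $\tau$ gives (5). □

**Lemma 2.6.** *If an increasing net $(u_\iota)$ of $t$-regular functions has an everywhere finite supremum $u$, then $u$ is $t$-regular.*

**Proof.** Fix $x$ and let $v_\iota$ be the velocity of $u_\iota$ at $x$. For $\iota\le\iota'$, use the lower inequality in (5) for $u_\iota$ and the upper one for $u_{\iota'}$, with $h=t(v_\iota-v_{\iota'})/2$. This gives
$$2t\,\Delta(v_\iota,v_{\iota'})\le u_{\iota'}(x)-u_\iota(x)\le u(x)-u_\iota(x).$$
So the net $(v_\iota)$ is eventually bounded, and it is Cauchy by (UC). We may then pass to the limit in (5). □

## 3. A concave construction on the real line

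Let $\mathcal P$ be the convex set of finitely supported probability measures on $\mathbb R$. For $\pi\in\mathcal P$ write
$$M(x)=M_\pi(x):=\int|x-a|^p\,d\pi(a).$$
Each function $-|\cdot-a|^p$ is $1$-regular, but for $p\neq2$ the average $-M$ need not be $t$-regular for any $t$. We repair it with a controlled error and with concave dependence on $\pi$.

**Proposition 3.1.** *There are $\Lambda=\Lambda(p)\ge1$ and $G:\mathbb R\times\mathcal P\to\mathbb R$ such that:*

(a) *$G(x,\cdot)$ is concave, and for each $n$ the expression $G(x,\sum_{i=1}^nm_i\delta_{a_i})$ is upper semicontinuous in $(x,(a_i),(m_i))$;*

(b) *$G(\cdot,\pi)$ is $C^1$ and its velocity is $\Lambda$-Lipschitz;*

(c) *for all $x,s\in\mathbb R$ and $\pi\in\mathcal P$,*
$$0\le G(x,\pi)+M_\pi(x)\le\frac12\int\Delta(x-a,s)\,d\pi(a).$$

The two ranges of $p$ need different constructions. For $p\le2$, we average $M$ over an interval whose length is chosen by minimization.

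**Proof for $1<p\le2$.** Let $A\ge8/(p(p-1))$ be a constant to be fixed below. Put
$$W(y,z):=A|z|^p-\int_0^1|y+\tau z|^p\,d\tau,\qquad G_0(x,\pi):=\inf_{z\in\mathbb R}\int W(x-a,z)\,d\pi(a).$$
Let $\zeta$ minimize $W(1,\cdot)$, and put $\theta=-W(1,\zeta)\ge1$. By homogeneity, $\zeta y$ minimizes $W(y,\cdot)$, with value $-\theta|y|^p$. Define $G=G_0/\theta$. Then (a) and the first inequality in (c) are immediate.

The function $W(y,\cdot)-A|\cdot|^p$ is concave, and $\partial_zW(y,\zeta y)=0$. So (2) gives
$$W(y,\zeta s)\le-\theta|y|^p+C_0A|\zeta|^p\,\Delta(y,s).$$
The equation $\partial_zW(1,\zeta)=0$ implies $A|\zeta|^{p-1}\le(1+|\zeta|)^{p-1}$, whence $A|\zeta|^p\to0$ as $A\to\infty$. Fix $A=A(p)$ with $C_0A|\zeta|^p\le\frac12$. The choice $z=\zeta s$ then proves (c).

For (b), consider
$$R_k(x,z):=\int_0^1\tau^kM'(x+\tau z)\,d\tau,\qquad k=0,1.$$
These functions are continuous, and the substitution $y=x+\tau z$ shows that they are $C^1$ for $z\ne0$. The function $M'$ is nondecreasing and locally absolutely continuous, with $|M'(x)-M'(y)|\le4|x-y|^{p-1}$. Hence, for $z\ne0$,
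$$|\partial_xR_k|,\ |\partial_zR_k|\le\int_0^1M''(x+\tau z)\,d\tau\le4|z|^{p-2}. \tag{7}$$

The function minimized in $G_0$ has $z$-derivative $Ap\,j(z)-R_1(x,z)$. By (7), the $z$-derivative of this expression is at least $4|z|^{p-2}$ for $z\ne0$. So the minimizer $z=z(x)$ is unique and continuous, and $G_0(\cdot,\pi)$ is $C^1$ with $G_0'(x)=-R_0(x,z(x))$. On the open set $O=\{x:z(x)\ne0\}$, the implicit function theorem and (7) give
$$|z'|\le1,\qquad|G_0''|\le8|z|^{p-2}.$$
At the minimizer we have $R_1=Ap\,j(z)$, and
$$|R_0-2R_1|=\Big|\int_0^1(1-2\tau)\big(M'(x+\tau z)-M'(x)\big)\,d\tau\Big|\le2|z|^{p-1}.$$
Thus $|G_0'|\le C|z|^{p-1}$ everywhere. The velocity $v=j^{-1}(G'/p)$ is therefore continuous and vanishes outside $O$. On $O$, since $p'\ge2$ and $(p-1)(p'-2)=2-p$,
$$|v'|\le C|G_0'|^{p'-2}|G_0''|\le C.$$
Hence $v$ is $C$-Lipschitz on $\mathbb R$. □

For $p>2$ the difficulty is cancellation, since $M'$ may vanish where $M''$ does not. We replace $-M$ by a smoothed minimum of staircase functions, arranged so that derivatives of opposite signs are never added.

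**Proof for $p>2$.** We use four steps.

*Step 1. Definition of $G$, and proof of (a) and (c).* Put
$$N(x):=\int|x-a|^{p-1}d\pi(a),\qquad\nu:=N^{1/(p-1)},\qquad S:=\min_{\mathbb R}M.$$
Then $\nu$ is $1$-Lipschitz, $\nu^p\le M$ and $|M'|\le pN$. Fix the constants
$$\theta=2^{p-2},\quad\gamma=2^{-p-2},\quad\eta=7^{-p}\gamma,\quad D=\theta(p\theta+1),\quad B=\theta(p+D),$$
$$\varepsilon_2=\frac{\eta}{2B},\qquad A=2B\varepsilon_2^{1-p},\qquad\varepsilon_1=\frac{(4A)^{-1/(p-1)}}{4B}.$$
Note that $A\ge2B\ge2$ and $\varepsilon_1<\varepsilon_2\le\frac12$. Let $\chi:[0,1]\to[0,1]$ satisfy $\chi(0)=0$ and $\chi(1)=1$, with $\chi'(s)$ proportional to $(\varepsilon_1/8-|s-\frac12|)_+^{p-1}$.

For $\ell\in\mathcal D:=\{2^n:n\in\mathbb Z\}$, define
$$K_\ell:=-(1-\eta)M-D\ell N+A\ell^p,$$
$$H_\ell((n+s)\ell):=(1-\chi(s))K_\ell(n\ell)+\chi(s)K_\ell((n+1)\ell)\qquad(n\in\mathbb Z,\ 0\le s\le1).$$
The function $H_\ell$ is $C^1$. It is locally constant outside the closed intervals with centres $(n+\frac12)\ell$ and radius $\varepsilon_1\ell/8$, which we call the *$\ell$-ramps*. Put $s_\ell=\ell^p$. We add one more index, $0$, with
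$$H_0:=-M+\gamma S,\qquad s_0:=\gamma S.$$
Finally, set
$$G(x,\pi):=\inf_\lambda\sum_{\ell\in\mathcal D\cup\{0\}}\Big(\lambda_\ell H_\ell(x)+\frac1{p'}\,s_\ell\lambda_\ell^{p'}\Big), \tag{8}$$
where $\lambda$ runs over the finitely supported probability vectors. For $\ell\in\mathcal D$, the quantity $H_\ell(x)$ is affine in $\pi$ and continuous in $(x,(a_i),(m_i))$. The quantity $S$ is concave and upper semicontinuous. This proves (a).

If $|y-x|\le\ell$, then
$$\theta^{-1}N(x)-\ell^{p-1}\le N(y)\le\theta(N(x)+\ell^{p-1}),\qquad|M(y)-M(x)|\le p\theta\ell\,(N(x)+\ell^{p-1}).$$
Applying these estimates at the two grid points surrounding $x$, we obtain
$$\tfrac12A\ell^p-B\ell N\le H_\ell+(1-\eta)M\le\tfrac32A\ell^p-\ell N\qquad(\ell\in\mathcal D). \tag{9}$$
The left side is negative only if $\ell<\varepsilon_2\nu$, so it is always at least $-B\varepsilon_2\nu^p\ge-\eta M/2$. Hence
$$H_\ell\ge-(1-\eta/2)M\qquad(\ell\in\mathcal D). \tag{10}$$
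It follows that $G\ge-M$, while the choice $\lambda_0=1$ gives $G\le-M+2\gamma S$. By (3),
$$2\gamma S\le2^{-p-1}M(x-s)\le\frac12\int\Delta(x-a,s)\,d\pi(a).$$
This proves (c).

If $S=0$, then $\pi$ is a Dirac mass, $G=-M$, and (b) is clear. From now on we fix $\pi$ with $S>0$, so that $\nu>0$ everywhere.

*Step 2. The active indices.* Given $x$, let $\ell_*$ be the largest element of $\mathcal D$ with $4A\ell_*^{p-1}\le N(x)$. By (9), at the point $x$,
$$\rho_*:=H_{\ell_*}+s_{\ell_*}\le-(1-\eta)M-\ell_*N/2.$$
If $\ell\in\mathcal D$ and $H_\ell(x)\le\rho_*$, then (9) gives $\frac12A\ell^p-B\ell N\le-\ell_*N/2$. Thus $\ell\ge\ell_*/(2B)$, and
$$\varepsilon_1\nu(x)\le\ell\le\varepsilon_2\nu(x). \tag{11}$$
Only finitely many $\ell$ satisfy (11). So there is a unique number $\rho(x)\le\rho_*$ such that
$$\sum_{\ell\in\mathcal D\cup\{0\}}\tau_\ell(x)^{p-1}=1,\qquad\text{where }\tau_\ell(x):=\frac{(\rho(x)-H_\ell(x))_+}{s_\ell}.$$
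The choice $\lambda_\ell=\tau_\ell^{p-1}$ minimizes each expression $\lambda_\ell(H_\ell-\rho)+s_\ell\lambda_\ell^{p'}/p'$ over $\lambda_\ell\ge0$. It therefore attains the infimum in (8).

Call an index $\ell$ *active* at $x$ if $H_\ell(x)\le\rho(x)$. Active indices in $\mathcal D$ satisfy (11). By the monotonicity of the equation defining $\rho$,
$$|\rho(x)-\rho(y)|\le\max_\ell|H_\ell(x)-H_\ell(y)|, \tag{12}$$
where the maximum is over the indices active at $x$ or at $y$. Locally only finitely many indices occur, so $\rho$ is continuous.

Fix $x_0$, put $\nu_0=\nu(x_0)$, and let $\mathcal A$ be the set of indices active at $x_0$. By (11) it has at most $C$ elements. By continuity, no other index is active near $x_0$. Since the minimizer in (8) is continuous, $G(\cdot,\pi)$ is $C^1$ near $x_0$, with
$$G'=\sum_{\ell\in\mathcal A}\tau_\ell^{p-1}H_\ell'=p\sum_{\ell\in\mathcal A}j(\tau_\ell v_\ell), \tag{13}$$
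where $v_\ell$ is the velocity of $H_\ell$. It suffices to prove that the velocity of $G$ is $C$-Lipschitz on some interval around $x_0$.

*Step 3. The velocities of the active functions.* We claim that, on some interval around $x_0$:

(i) each $v_\ell$, $\ell\in\mathcal A$, is $C$-Lipschitz and satisfies $|v_\ell|\le C\nu_0$;

(ii) these functions are all nonnegative or all nonpositive.

Let first $\ell\in\mathcal A\cap\mathcal D$. If $x_0$ is in no $\ell$-ramp, then $v_\ell=0$ near $x_0$. Otherwise $x_0$ is interior to a cell $[n\ell,(n+1)\ell]$. On this cell $\nu\le C\ell$ by (11), so $|K_\ell'|\le C\ell^{p-1}$. By the form of $\chi'$, on the cell
$$v_\ell(x)=b\,\big(\varepsilon_1\ell/8-|x-(n+\tfrac12)\ell|\big)_+$$
for a constant $b$ with $|b|\le C$. The sign of $b$ is that of $K_\ell((n+1)\ell)-K_\ell(n\ell)$. This proves (i) for $\ell\ne0$.

Suppose that $0\notin\mathcal A$, and let $\ell<\ell'$ belong to $\mathcal A$. The centre of an $\ell'$-ramp is a multiple of $\ell$, so its distance from the centre of any $\ell$-ramp is at least $\ell/2$. By (11), the sum of the two radii is at most $\varepsilon_1\nu_0/4\le\ell/4$. The ramps are therefore disjoint. All but at most one of the $v_\ell$ vanish near $x_0$, and (ii) follows.

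Suppose now that $0\in\mathcal A$. From $H_0(x_0)\le\rho(x_0)\le-(1-\eta)M(x_0)$ we get $M(x_0)\ge7^pS$. Let $\bar x$ minimize $M$, and put $r=S^{1/p}$ and $d=|x_0-\bar x|$. Since $\nu(\bar x)\le r$, Minkowski's inequality gives, for all $x$,
$$|x-\bar x|-r\le\nu(x)\le M(x)^{1/p}\le|x-\bar x|+r. \tag{14}$$
Hence $d\ge6r$ and $5d/6\le\nu_0\le7d/6$. By symmetry we may assume $x_0>\bar x$. Convexity and Hölder's inequality give
$$\frac{\nu_0^{p-1}}{C}\le\frac{M(x_0)-S}{d}\le M'(x_0)\le p\nu_0^{p-1},\qquad0\le M''(x_0)\le p(p-1)\nu_0^{p-2}.$$
As $M$ is $C^2$, the function $v_0=-(M'/p)^{1/(p-1)}$ is negative and satisfies (i) near $x_0$.

By (14), $N(\bar x+2r)\ge N(\bar x)$. So the convex functions $N$ and $M$ are nondecreasing on $[\bar x+2r,\infty[$, and every $K_\ell$ is nonincreasing there. For $\ell\in\mathcal A\cap\mathcal D$ we have $\ell\le\nu_0/2\le(d+r)/2$, whence $x_0-\ell>\bar x+2r$. Therefore $v_\ell\le0$ near $x_0$, which proves (ii).

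*Step 4. Proof of (b).* If $\mathcal A=\{0\}$, then $G-H_0$ is constant near $x_0$, and (i) gives the result.

Otherwise we have $s_\ell\ge\nu_0^p/C$ for every $\ell\in\mathcal A$. For $\ell\ne0$ this follows from (11). For the index $0$, choose $\ell\in\mathcal A\cap\mathcal D$. By (10) and $\tau_0\le1$, at $x_0$,
$$-(1-\eta/2)M\le H_\ell\le\rho\le H_0+s_0=-M+2s_0,$$
so $s_0\ge\eta\nu_0^p/4$.

By (i) and (12), the functions $H_\ell$, $\ell\in\mathcal A$, and $\rho$ are $C\nu_0^{p-1}$-Lipschitz near $x_0$. Hence each $\tau_\ell$ is $C/\nu_0$-Lipschitz, with values in $[0,1]$, and each product $\tau_\ell v_\ell$ is $C$-Lipschitz. By (13) and (ii), the velocity of $G$ is, up to a fixed sign,
$$\Big(\sum_{\ell\in\mathcal A}|\tau_\ell v_\ell|^{p-1}\Big)^{1/(p-1)}.$$
This function is $C$-Lipschitz because $p-1\ge1$. □

## 4. Insertion of regular functions

Example 2.4(b) shows that $E_\sigma$ need not smooth a maximum of regular functions. It does so when the family is concave in its parameter. The perturbation argument below comes from the classical proof of the minimax theorem (see [7, Chapter VI]), with regularity taking the place of convexity in the space variable.

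**Lemma 4.1.** *Let $\Sigma$ be a finite-dimensional simplex. Let $(F_m)_{m\in\Sigma}$ be $2\sigma$-regular functions on $X$ whose velocities are $1/(2\sigma)$-Lipschitz mappings of $X$ into itself. Assume that $m\mapsto F_m(y)$ is concave and upper semicontinuous for every $y$, and put $U=\max_mF_m$. Then $E_\sigma U$ is $\sigma$-regular.*

**Proof.** Fix $x$ and put $\Gamma_m(y)=F_m(y)+L_\sigma(x-y)$. The contraction principle gives a point $y_m$ with $x=y_m+\sigma v_m$, where $v_m$ is the velocity of $F_m$ at $y_m$. By (5),
$$F_m(y)\ge F_m(y_m)+2\sigma\|v_m\|^p-L_{2\sigma}(\sigma v_m+x-y)\qquad\text{for all }y. \tag{15}$$
Equivalently,
$$\Gamma_m(y)-\Gamma_m(y_m)\ge2\sigma\,\Delta\big(v_m,(x-y)/\sigma\big).$$
Thus $y_m$ minimizes $\Gamma_m$, and by (UC) every minimizing sequence converges to $y_m$.

The function $e(m):=\min\Gamma_m$ is upper semicontinuous, so it attains its maximum at some $\bar m$. Write $\bar y=y_{\bar m}$ and $\bar v=v_{\bar m}$. Given $m\in\Sigma$ and $0<\theta<1$, let $z_\theta=y_{(1-\theta)\bar m+\theta m}$. Maximality and concavity give
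$$e(\bar m)\ge(1-\theta)\Gamma_{\bar m}(z_\theta)+\theta\,\Gamma_m(z_\theta).$$
Since $\Gamma_m\ge e(m)$, this shows that $\Gamma_{\bar m}(z_\theta)\to e(\bar m)$ as $\theta\to0$, and so $z_\theta\to\bar y$. Since $\Gamma_{\bar m}\ge e(\bar m)$, it also shows that $\Gamma_m(z_\theta)\le e(\bar m)$. In the limit, $\Gamma_m(\bar y)\le\Gamma_{\bar m}(\bar y)$. As $m$ is arbitrary,
$$U(\bar y)=F_{\bar m}(\bar y),\qquad E_\sigma U(x)=U(\bar y)+\sigma\|\bar v\|^p.$$

For every $h$ we have $E_\sigma U(x+h)\le U(\bar y)+L_\sigma(\sigma\bar v+h)$, which is the upper inequality in (5). By (15) for $\bar m$ and by (1),
$$U(y)+L_\sigma(x+h-y)\ge U(\bar y)+2\sigma\|\bar v\|^p-L_\sigma(\sigma\bar v-h).$$
Taking the infimum over $y$ gives the lower inequality. □

We can now prove the main result.

**Theorem 4.2.** *For each $1<p<\infty$ there is $c=c(p)>0$ with the following property. Let $X=L^p(\Omega,\mu)$ and $t>0$, and let*
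$$f=\sup_{i\in I}\{\alpha_i-L_t(\cdot-a_i)\},\qquad g=\inf_{k\in K}\{\beta_k+L_t(\cdot-b_k)\},$$
*where $(\alpha_i,a_i)_{i\in I}$ and $(\beta_k,b_k)_{k\in K}$ are nonempty families in $\mathbb R\times X$. If $f\le g$, then there is a $ct$-regular function $u$ with $f\le u\le g$.*

**Proof.** Replacing each function $\varphi$ by $t^{-1}\varphi(t\,\cdot)$, we may assume $t=1$. Take $G$ and $\Lambda$ from Proposition 3.1, and put $c=\sigma=1/(2\Lambda)\le\frac12$.

*Step 1. A concave family.* Let $I'\subset I$ be finite and nonempty, and let $\Sigma$ be the simplex of probability vectors on $I'$. For $m\in\Sigma$ define
$$\psi_\omega:=(1+\sigma)^{1-p}\,G\Big(\cdot,\sum_im_i\delta_{a_i(\omega)}\Big),\qquad F_m(x):=\sum_im_i\alpha_i+\int_\Omega\psi_\omega(x(\omega))\,d\mu(\omega).$$
The integrand is measurable by Proposition 3.1(a). By (c) with $s=0$, it lies between $-\sum_im_i|x(\omega)-a_i(\omega)|^p$ and $0$, so it is integrable. By (a) and Fatou's lemma, $F_m(x)$ is concave and upper semicontinuous in $m$.

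The velocity $w_\omega$ of $\psi_\omega$ is $1/(2\sigma)$-Lipschitz, so $\psi_\omega$ is $2\sigma$-regular by Lemma 2.5. The lower inequality in (5) with $h=2\sigma w_\omega(s)$, together with $\psi_\omega\le0$, gives
$$2\sigma|w_\omega(s)|^p\le-\psi_\omega(s).$$
Hence the measurable function $\omega\mapsto w_\omega(x(\omega))$ belongs to $X$. Integrating (5) over $\Omega$, we see that $F_m$ is $2\sigma$-regular and that this function is its velocity at $x$. The velocity is $1/(2\sigma)$-Lipschitz in $x$, since this is true pointwise. By Lemma 4.1, the function
$$u_{I'}:=E_\sigma U,\qquad U:=\max_{m\in\Sigma}F_m,$$
is $\sigma$-regular.

*Step 2. The bounds.* We claim that, for $i\in I'$ and $k\in K$,
$$\alpha_i-L_{1+\sigma}(\cdot-a_i)\le U\le\beta_k+L_{1-\sigma}(\cdot-b_k). \tag{16}$$
The first inequality follows from (c) at the vertices of $\Sigma$. For the second, fix $x$ and $k$, and put
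$$y_i=\frac{x-a_i}{1+\sigma},\qquad z=\frac{b_k-x}{1-\sigma},\qquad\text{so that}\qquad\frac{b_k-a_i}2=\sigma y_i+(1-\sigma)\frac{y_i+z}2.$$
The inequality $f\le g$ at $(a_i+b_k)/2$, followed by convexity, gives
$$\alpha_i-\beta_k\le2\Big\|\frac{b_k-a_i}2\Big\|^p\le(1+\sigma)\|y_i\|^p+(1-\sigma)\|z\|^p-2(1-\sigma)\Delta(y_i,z).$$
Apply (c) with $s=(1+\sigma)z(\omega)$ and integrate. Since $(1+\sigma)/2\le2(1-\sigma)$, we obtain
$$F_m(x)\le\sum_im_i\Big(\alpha_i-(1+\sigma)\|y_i\|^p+\frac{1+\sigma}2\Delta(y_i,z)\Big)\le\beta_k+(1-\sigma)\|z\|^p.$$
This proves (16). Applying $E_\sigma$ and using (1), we get
$$\alpha_i-L_1(\cdot-a_i)\le u_{I'}\le\beta_k+L_1(\cdot-b_k)\qquad(i\in I',\ k\in K).$$

*Step 3. Conclusion.* The functions $u_{I'}$ increase with $I'$. Their supremum $u$ satisfies $f\le u\le g$, so it is finite. It is $\sigma$-regular by Lemma 2.6. □

By (5), every $t$-regular function is both of the form $f$ and of the form $g$. So, apart from the value of $c$, the hypothesis of Theorem 4.2 is the natural necessary one for an insertion.

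## 5. Approximation and extension

Passing from insertion to approximation and extension is a familiar step for the classes $C^{1,1}$ and $C^{1,\alpha}$ (compare [1, 2, 10]). We first answer the question of the introduction.

**Theorem 5.1.** *Let $X=L^p(\Omega,\mu)$, $1<p<\infty$, let $\varphi:X\to\mathbb R$ be $1$-Lipschitz, and let $\varepsilon>0$. There is a function $u$ with $|u-\varphi|\le\varepsilon$ on $X$ such that, with constants $c,C>0$ depending only on $p$:*

(a) *$u$ is $C$-Lipschitz and $c\varepsilon$-regular;*

(b) *the graph and the epigraph of $u$ are uniformly $c\varepsilon/3$-prox-regular in $X\oplus_p\mathbb R$.*

*If $p\ge2$, then in addition:*

(c) *$u$ and $-u$ satisfy (4), with $x^*$ the derivative at $x$, for all $x,y\in X$ and $\kappa\ge C/\varepsilon$; in particular they are $J$-plr at every point;*

(d) *the graph and the epigraph of $u$ are uniformly $\varepsilon/C$-prox-regular in $X\oplus_2\mathbb R$.*

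**Proof.** Put
$$f=\sup_{y}\{\varphi(y)-\varepsilon-L_\varepsilon(\cdot-y)\},\qquad g=\inf_y\{\varphi(y)+\varepsilon+L_\varepsilon(\cdot-y)\}.$$
Since $\|h\|\le\varepsilon+L_\varepsilon(h)$, we have $\varphi-\varepsilon\le f\le\varphi\le g\le\varphi+\varepsilon$. Theorem 4.2 gives a $c\varepsilon$-regular function $u$ between $f$ and $g$. If $v$ is its velocity at $x$, then (5) with $h=c\varepsilon v$ yields
$$c\varepsilon\|v\|^p\le u(x+h)-u(x)\le c\varepsilon\|v\|+2\varepsilon.$$
So $\|v\|\le C$, which proves (a). The other assertions follow from Propositions 2.2 and 2.3. □

The order $\varepsilon$ in (a) cannot be improved, even for $X=\mathbb R$ and $\varphi(x)=|x|$. Indeed, let $u$ be $t$-regular with $|u-\varphi|\le\varepsilon$. It has a minimum point $x_0$ with $|x_0|\le2\varepsilon$. Then $\varepsilon\le u(x_0+5\varepsilon)-u(x_0)\le L_t(5\varepsilon)$, so $t\le5^{p'}\varepsilon$.

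The next theorem characterizes the jets of regular functions, up to the factor $c$. For $p=2$, its condition is that of Wells [16].

**Theorem 5.2.** *Let $Z\subset X$ be nonempty, let $\varphi:Z\to\mathbb R$ and $v:Z\to X$, and let $t>0$. Consider the assertions:*

(a) *$\varphi$ has a $t$-regular extension to $X$ whose velocity on $Z$ is $v$;*

(b) *for all $x,y\in Z$,*
$$\varphi(x)-\varphi(y)+t\|v(x)\|^p+t\|v(y)\|^p\le L_{2t}\big(x-y+tv(x)+tv(y)\big).$$

*Then (a) implies (b), and (b) implies (a) with $c(p)t$ in place of $t$.*

**Proof.** For $x\in Z$ put
$$f_x=\varphi(x)+t\|v(x)\|^p-L_t(\cdot-x-tv(x)),\qquad g_x=\varphi(x)-t\|v(x)\|^p+L_t(\cdot-x+tv(x)).$$
By (1), assertion (b) says exactly that $f_x\le g_y$ for all $x,y\in Z$. This follows from (a) by (5). Conversely, under (b), Theorem 4.2 gives a $ct$-regular function between $\sup_xf_x$ and $\inf_yg_y$. At $x\in Z$, both $f_x$ and $g_x$ have value $\varphi(x)$ and derivative $p\,j(v(x))$. The inserted function therefore has the same value and derivative. □

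Finally, the distance function of an arbitrary closed set can be regularized within this class.

**Corollary 5.3.** *For every nonempty closed set $Z\subset X$ there is a $c(p)$-regular function $u$ with $2^{1-p}d_Z^p\le u\le d_Z^p$. In particular, $Z\times\{0\}$ is the intersection of the hyperplane $X\times\{0\}$ with a uniformly prox-regular graph in $X\oplus_p\mathbb R$.*

**Proof.** Apply Theorem 4.2 with $t=1$, $g=d_Z^p$ and $f=\sup_{a\in X}\{2^{1-p}d_Z(a)^p-\|\cdot-a\|^p\}$. We have $f\ge2^{1-p}d_Z^p$, and $f\le g$ because $d_Z(a)^p\le2^{p-1}(d_Z(x)^p+\|x-a\|^p)$. The last assertion follows from Proposition 2.2. □
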